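\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Simplifying the Analysis of Markovian Service Rate Policies\\ with Level Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markovian Service Rate (MSR) policy schedules multiresource jobs by following a finite, irreducible Markov chain that never looks at the queue lengths. For Poisson arrivals and exponential service requirements, Chen, Grosof, and Berg showed that this class of policies is throughput-optimal, and they determined the mean queue length of a stable MSR policy up to an additive constant. Their bound couples each queue to a single-server queue, whose analysis in turn needs a quadratic drift computation and a moment estimate.

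We give a short, self-contained proof of both results. A linear test function, cut off at a given queue length, yields one balance equation per level. The sum of these equations is an exact formula for the mean queue length, and the bound can be read off from it. No coupling, transform, or moment estimate is needed. If completions or arrivals trigger schedule changes, the leading term of the bound must account for the state just after the triggering event. We prove the bound in that form, and show by example that the adjustment for completions cannot be omitted.
\end{abstract}

\section{Introduction}

A data center server runs many jobs at once, and each job reserves its own mix of cores, memory, and other resources. The scheduler must keep choosing sets of jobs that fit together. The MaxWeight policy does this by solving a packing problem whenever the queues change \cite{MSY}. Chen, Grosof, and Berg \cite{CGB} proposed a much cheaper alternative. Their \emph{Markovian Service Rate} (MSR) policies select a few schedules in advance and let a finite Markov chain, the \emph{modulating process}, move among them.

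They establish two central results for Poisson arrivals and exponential service requirements. First, whenever the system can be stabilized at all, an MSR policy stabilizes it. Second, under a stable MSR policy, the mean number of type-$i$ jobs is
\[
\frac{\rho_i+\E[\Delta_i(\nu_i)]}{1-\rho_i}
\]
up to an additive constant that does not depend on the arrival rates. Here $\rho_i$ is the load of type $i$, and $\E[\Delta_i(\nu_i)]$ is computed from the modulating process alone. This paper gives a simpler proof of both results.

\subsection{The Problem: Queues Remember the Schedule}

An MSR policy ignores the queues, but the queues are still correlated with the policy's state, because jobs accumulate while their type is out of service. The drift of a queue can therefore be positive no matter how long the queue is. In addition, a queue with fewer jobs than service slots loses part of its service.

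The proof in \cite{CGB} treats these two effects separately. A sample-path coupling compares each queue with a single-server queue. The mean length of that queue is then imported from \cite{RESET,GHH}. The derivation in \cite{GHH} expands the drift of a quadratic test function, and uses a separate moment estimate to justify setting the expected drift to zero.

\subsection{Our Goal: A Direct Proof}

We want an argument that applies to the multi-slot queue itself, uses only the balance equations of its Markov chain, and obtains finiteness of the mean as a conclusion. Table~\ref{tab:compare} compares our proof with the closest earlier ones.

\begin{table}[ht]
\centering\small
\caption{Proof techniques for Markov-modulated queues.}
\label{tab:compare}
\smallskip
\begin{tabular}{|l|p{3.3cm}|p{2.9cm}|p{4.7cm}|}
\hline
Proof & Result & Test function & Additional steps\\
\hline
\cite{GHH} & Mean, single server & Quadratic & Finite second moment; separate flow lemma\\
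\hline
\cite{CGB} & Mean, many slots & Inherited from \cite{RESET,GHH} & Coupling; the single-server result\\
\hline
\cite{HG} & Heavy-traffic law & Exponential & Asymptotic error estimates\\
\hline
\textbf{Here} & Mean, many slots & Linear, with finite support & A sum over levels\\
\hline
\end{tabular}
\end{table}

\subsection{Our Solution: Level Balance Equations}

Subtracting a known bounded correction $\Delta$ from the queue length makes its drift constant, apart from unused service. We set this corrected queue length to zero above a level $n$. The resulting function has finite support, so its expected drift vanishes automatically. This gives an equation for $\Pr(Q>n)$ in which every other term lives at level $n$, at level $n+1$, or below the maximum number of slots. These terms are summable in $n$ for any stationary distribution, and $\sum_n\Pr(Q>n)=\E[Q]$. The paper proceeds as follows.

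\begin{itemize}
\item Section~\ref{sec:stability} proves throughput-optimality with at most $K$ working states for $K$ job types. One construction covers preemptible jobs, non-preemptible jobs, and exponential setup times.
\item Section~\ref{sec:bounds} proves the queue length bound, with the upper constant of \cite{CGB} reduced by one. If completions do not move the modulating process, the leading term is the one printed in \cite{CGB}. If they do, $\nu_i$ must be the state just \emph{after} a completion, as Section~\ref{sec:example} shows.
\item Appendix~\ref{app:arrivals} covers modulating processes that also react to arrivals. These contribute one extra term.
\end{itemize}

We do not revisit the heavy-traffic comparison with MaxWeight or the numerical approximations in \cite{CGB}.

\section{Prior Work}

\runin{Multiresource Scheduling.}
The capacity region of the model is known from work on MaxWeight \cite{MSY}. MSR policies, and both theorems reproved here, are due to Chen, Grosof, and Berg \cite{CGB}. We keep their idea of looping slowly through $K$ schedules, and our use of a basic solution of a linear program plays the role of their use of Carath\'eodory's theorem. Yao, Kowalik, and Grosof \cite{YKG} build on the non-preemptive result to handle continuous resource demands.

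\runin{Markov-Modulated Queues.}
Mean queue length formulas go back to Yechiali and Naor \cite{YN} for two modulating states. The correction $\Delta$ appears in work of Falin and Falin \cite{FF} and Dimitrov \cite{Dim}, and under the name \emph{relative completions} in \cite{RESET}. The simplest earlier derivation we know is that of Grosof, Hong, and Harchol-Balter \cite{GHH}, which uses the drift method of \cite{ES} and also allows Markovian arrivals. Hurtado-Lange and Grosof \cite{HG} combine the same correction with transforms to obtain heavy-traffic distributions. The mean drift condition for stability is classical \cite{Neuts}, as is correcting a Markov additive process by a solution of Poisson's equation \cite{Asm}.

\runin{Level Arguments.}
Equating the flows up and down across a level is the textbook treatment of birth--death chains. Our version was suggested by the analysis of queues under preemptive last-come-first-served service, where a job stays for one excursion above a level (see, e.g., \cite{Shalmon}). It is also related to \cite{GHH}. The pieces that we cut off, $(q-n-\Delta)\ind{q>n}$, sum over $n\ge0$ to $q(q+1)/2-q\Delta$, which is essentially their test function. The simplification comes from taking expectations level by level, before summing. No square is then expanded, and no moment has to be known in advance.

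\section{Model}
\label{sec:model}

\subsection{Jobs and Arrivals}

There are $K$ job types. Type-$i$ jobs arrive in a Poisson process of rate $\lambda_i>0$ and have exponential service requirements of rate $\mu_i>0$, all independent. Each type has a fixed, nonzero vector of resource demands. A \emph{schedule} $\mathbf u\in\mathbb Z_+^K$ lists numbers of jobs of each type that fit on the server together. The set $\mathcal S$ of schedules is finite, contains $\mathbf 0$, and is closed under decreasing coordinates. Let $Q_i(t)$ be the number of type-$i$ jobs in the system. Policies know neither future arrivals nor service requirements.

\subsection{Scheduling Policies}

Under schedule $\mathbf u$, type $i$ has $u_i$ \emph{slots}, of which $\min(Q_i,u_i)$ are occupied. Every slot has an exponential clock of rate $\mu_i$. A ring of this clock is a \emph{potential completion}. It removes the job in the slot if there is one, and is \emph{unused} otherwise.

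\begin{definition}[MSR policy]
\label{def:msr}
An MSR policy has a finite-state modulating process $m(t)$, and uses a schedule $\mathbf u(s)\in\mathcal S$ when $m(t)=s$. The process $m$ moves on its own exponential timers. It may also move at a type-$i$ potential completion, used or not, according to a stochastic matrix $H_i$. Thus $m$ is a Markov chain by itself. Its generator $G$, which counts both kinds of move, is required to be irreducible.
\end{definition}

If type-$i$ completions never move $m$, then $H_i=I$. The description in \cite{CGB} also permits moves at arrivals, although none of the policies constructed there uses them. We treat those moves in Appendix~\ref{app:arrivals}.

\subsection{Preemption}

We consider the three models of \cite{CGB}. \emph{Preemptible} jobs can be interrupted at no cost. \emph{Non-preemptible} jobs cannot be interrupted. With \emph{setup times}, an interrupted job holds its resources, without progress, for an exponential time of rate $\gamma>0$. In the last two models, a policy passes through auxiliary \emph{switching states} on its way from one \emph{working state} to the next.

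\subsection{Queueing Dynamics}

Fix a type $i$. We drop the subscript $i$ when no confusion can arise. Let $\pi$ be the stationary distribution of $m$, and put
\[
c(s)=\mu\,u(s),\qquad \bar c=\sum_s\pi(s)c(s),\qquad \eps=\bar c-\lambda,\qquad \rho_i=\lambda/\bar c,\qquad \beta=\max_s u(s).
\]
In state $(Q,m)=(q,s)$, the potential completion rate $c(s)$ splits into a departure rate and an unused rate,
\[
d(q,s)=\mu\min(q,u(s)),\qquad w(q,s)=c(s)-d(q,s)\ge0 .
\]
Note that $d=0$ when $q=0$, and $w=0$ when $q\ge\beta$. The pair $(Q,m)$ is a Markov chain with bounded rates and generator
\begin{equation}
\label{eq:gen}
\begin{aligned}
Lf(q,s)={}&\sum_{s'}G(s,s')f(q,s')+\lambda\bigl[f(q+1,s)-f(q,s)\bigr]\\
&+d(q,s)\sum_{s'}H(s,s')\bigl[f(q-1,s')-f(q,s')\bigr].
\end{aligned}
\end{equation}
The first term moves $m$ as if the queue never changed. The last term corrects this for potential completions that remove a job.

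If every type has a slot in some state, the joint chain $(\mathbf Q,m)$ is irreducible. Indeed, with positive probability the queues drain before the next arrival, $m$ then moves to any given state, and arrivals then produce any given queue vector.

\subsection{Performance Metrics}

The system is \emph{stable} if $\mathbf Q(t)$ converges in distribution to a finite random vector. Mean response times then follow from the means $\E[Q_i]$ by Little's law. With $\mathbf a=(\lambda_i/\mu_i)_{i\le K}$, the \emph{capacity region} is
\[
\mathcal C=\{\bm\lambda:\ (1+\delta)\mathbf a\in\operatorname{Conv}(\mathcal S)\text{ for some }\delta>0\}.
\]

We use two textbook facts about countable continuous-time chains with bounded rates \cite{Asm,Foster}.
\begin{itemize}
\item \emph{Limit theorem.} An irreducible, positive recurrent chain converges to its stationary distribution. In any chain, the probability of occupying a given state that is not positive recurrent tends to zero. In particular, if $(\mathbf Q,m)$ is irreducible, stability is equivalent to its positive recurrence.
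\item \emph{Foster's criterion.} An irreducible chain is positive recurrent if some function that is bounded below has finite drift everywhere, and drift at most a negative constant outside a finite set.
\end{itemize}

\section{Overview of Results}

\runin{Stability Results.}
The first theorem combines the three throughput-optimality theorems of \cite[Section~5.1]{CGB}.

\begin{theorem}
\label{thm:throughput}
Fix any of the three preemption models. If some policy stabilizes the system, then $\bm\lambda\in\mathcal C$. If $\bm\lambda\in\mathcal C$, then an MSR policy with at most $K$ working states stabilizes the system. For preemptible jobs, this policy has no switching states.
\end{theorem}

\runin{Response Time Results.}
The \emph{relative completions} $\Delta(s)$ of type $i$ is the expected surplus of potential completions over their long-run rate, starting from state $s$:
\[
\Delta(s)=\int_0^\infty\bigl((e^{tG}c)(s)-\bar c\bigr)\,dt .
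\]
The integrand decays exponentially because $G$ is finite and irreducible. Applying $G$ under the integral, and averaging against $\pi$, gives respectively
\begin{equation}
\label{eq:poisson}
G\Delta=\bar c-c,\qquad \sum_s\pi(s)\Delta(s)=0 .
\end{equation}
Let $\nu$ be the modulating state just after a typical potential completion:
\begin{equation}
\label{eq:nu}
\Pr(\nu=s')=\frac1{\bar c}\sum_s\pi(s)\,c(s)\,H(s,s').
\end{equation}
When $H=I$, this is the completion-rate-weighted state of \cite{CGB}. The main theorem contains their stability condition and their queue length bound \cite[Sections~5.1 and~6.3]{CGB}.

\begin{theorem}
\label{thm:main}
The system is stable under an MSR policy (Definition~\ref{def:msr}) if and only if $\lambda_i<\bar c_i$ for every $i$. In that case, for every $i$,
\[
\E[Q_i]=\frac{\rho_i+\E[\Delta_i(\nu_i)]}{1-\rho_i}+B_i,
\qquad
-\max_s\Delta_i(s)\le B_i\le-\min_s\Delta_i(s)+\beta_i-1 .
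\]
\end{theorem}

\section{Stability of MSR Policies}
\label{sec:stability}

\subsection{A Sufficient Condition}

Everything rests on the corrected queue length
\[
X(q,s)=q-\Delta(s).
\]
By \eqref{eq:gen} and \eqref{eq:poisson},
\begin{equation}
\label{eq:drift}
LX=(c-\bar c)+\lambda-d=w-\eps .
\end{equation}

\begin{lemma}
\label{lem:stable}
If $\lambda_i<\bar c_i$ for every $i$, the system is stable.
\end{lemma}

\begin{proof}
Every type has a slot in some state, so $(\mathbf Q,m)$ is irreducible, and hence so is each $(Q_i,m)$. The function $X$ is bounded below, and by \eqref{eq:drift} its drift is $-\eps<0$ whenever $q\ge\beta$. By Foster's criterion, each $(Q_i,m)$ is positive recurrent, so each $Q_i(t)$ converges in distribution. A union bound now gives a finite set that contains $(\mathbf Q(t),m(t))$ with probability at least $1/2$ for all large $t$. By the limit theorem, the joint chain is positive recurrent.
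\end{proof}

\subsection{Throughput-Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:throughput}]
Since $\mathbf 0\in\mathcal S$, we have $\bm\lambda\in\mathcal C$ exactly when the linear program
\begin{equation}
\label{eq:lp}
\text{minimize }\sum_{\mathbf u\in\mathcal S\setminus\{\mathbf 0\}}x_{\mathbf u}
\qquad\text{subject to}\quad
\sum_{\mathbf u}x_{\mathbf u}\mathbf u=\mathbf a,\quad x\ge0
\end{equation}
has optimal value $\rho<1$.

Suppose that $\bm\lambda\in\mathcal C$. There are $K$ equality constraints, so an optimal basic solution uses at most $K$ schedules. Make these the working states and visit them in a loop, staying in $\mathbf u$ for an exponential time of mean $x_{\mathbf u}/\alpha$. If there is only one, stay in it forever. Otherwise, pass from each to the next as follows.
\begin{itemize}
\item \emph{Preemptible jobs.} Switch at once.
\item \emph{Non-preemptible jobs.} Close the slots one at a time, taking the types in a fixed order. Each step waits for a potential completion of the current type and closes the slot that rang. That slot is empty, so no job is interrupted. When no slots remain, open the next schedule.
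\item \emph{Setup times.} Stop all service and run one setup timer for each slot, occupied or not. When all have expired, open the next schedule.
\end{itemize}
Each of these is an MSR policy. The mean switching time $\tau$ per loop is finite and does not depend on $\alpha$. A loop has mean length $\rho/\alpha+\tau$, so the stationary mean schedule satisfies
\[
\E[\mathbf u(m)]\ \ge\ \frac{\sum_{\mathbf u}(x_{\mathbf u}/\alpha)\,\mathbf u}{\rho/\alpha+\tau}\ =\ \frac{\mathbf a}{\rho+\alpha\tau}.
\]
Choose $\alpha>0$ with $\alpha\tau<1-\rho$. Then $\bar c_i>\lambda_i$ for every $i$, and Lemma~\ref{lem:stable} applies.

The other implication is known \cite{MSY}, and we include a proof for completeness. Suppose that some policy is stable, and let $\mathbf v(t)\in\mathcal S$ count the jobs receiving service. Since $\mathcal S$ is finite, the time-averaged laws of $(\mathbf Q(t),\mathbf v(t))$ converge along a subsequence to the law of some $(\mathbf Q,\mathbf v)$. The numbers of upward and downward crossings of a level differ by at most one, so
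\[
\lambda_i\Pr(Q_i=n)=\mu_i\,\E[v_i\ind{Q_i=n+1}].
\]
Summing over $n$ gives $\E[\mathbf v]=\mathbf a$. The same balance for $\sum_iQ_i$, just below the smallest value that it takes with positive probability, shows that $\mathbf v=\mathbf 0$ at that value. Hence $x_{\mathbf u}=\Pr(\mathbf v=\mathbf u)$ is feasible in \eqref{eq:lp}, with objective $1-\Pr(\mathbf v=\mathbf 0)<1$.
\end{proof}

\section{Queue Length Bounds for MSR Policies}
\label{sec:bounds}

Fix a type, and let $(Q,m)$ have a stationary distribution of \eqref{eq:gen}. In particular, $m\sim\pi$. Write
\[
h(s)=\sum_{s'}H(s,s')\Delta(s')
\]
for the expected value of $\Delta$ after a potential completion in state $s$. Thus $h=\Delta$ when $H=I$, and $\E[c\,h]=\bar c\,\E[\Delta(\nu)]$ by \eqref{eq:nu}. Inside expectations, all functions are evaluated at $(Q,m)$.

\subsection{The Level Balance Equation}

\begin{lemma}
\label{lem:level}
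We have $\E[w]=\eps$, and for every $n\ge0$,
\begin{equation}
\label{eq:level}
\E\bigl[(\eps-w)\ind{Q>n}\bigr]
=\lambda\,\E\bigl[(1-\Delta)\ind{Q=n}\bigr]+\E\bigl[d\,h\,\ind{Q=n+1}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $f=(X-n)\ind{q\le n}$. This function has finite support, so $\E[Lf]=0$ is a finite linear combination of the balance equations.

On $\{q\le n\}$, the drift of $f$ is the drift \eqref{eq:drift} of $X$, except that an arrival at level $n$ takes $f$ to $0$ instead of $1-\Delta(s)$. On $\{q>n\}$, only a departure from level $n+1$ can change $f$. It takes $f$ from $0$ to $-\Delta(s')$, where $s'$ is the new modulating state. Therefore
\[
Lf=(w-\eps)\ind{q\le n}-\lambda(1-\Delta)\ind{q=n}-d\,h\,\ind{q=n+1}.
\]
So the right side of \eqref{eq:level} equals $\E[(w-\eps)\ind{Q\le n}]$. The functions $w,d,h,\Delta$ are bounded, so letting $n\to\infty$ gives $\E[w-\eps]=0$. Consequently $\E[(w-\eps)\ind{Q\le n}]=\E[(\eps-w)\ind{Q>n}]$, which is \eqref{eq:level}.
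\end{proof}

\subsection{Summing Over Levels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:stable} shows that the condition is sufficient for stability. Now suppose that the system is stable. Every type must have a slot in some state, so the chain is irreducible and positive recurrent. A state $(0,s)$ with $c(s)>0$ has positive probability, and hence $\eps=\E[w]>0$. This proves necessity.

Sum \eqref{eq:level} over $n\ge0$, using $\sum_n\ind{Q>n}=Q$. The right side converges absolutely, and $\E[wQ]$ is finite because $w=0$ for $Q\ge\beta$. Hence $\E[Q]$ is finite. Since $\E[\Delta]=0$, and $d=0$ when $Q=0$, the sum is
\[
\eps\,\E[Q]-\E[wQ]=\lambda+\E[d\,h]=\lambda+\bar c\,\E[\Delta(\nu)]-\E[w\,h].
\]
Divide by $\eps=\bar c\,(1-\rho_i)=\E[w]$ to obtain the exact formula
\begin{equation}
\label{eq:exact}
\E[Q]=\frac{\rho_i+\E[\Delta(\nu)]}{1-\rho_i}+B,
\qquad
B=\frac{\E[w\,(Q-h)]}{\E[w]} .
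\end{equation}
Thus $B$ is a weighted average of $Q-h$ over states with $w>0$. In those states $0\le Q\le\beta-1$, and $\min_s\Delta(s)\le h\le\max_s\Delta(s)$ always. The bounds on $B$ follow.
\end{proof}

\subsection{When Completions Change the Schedule}
\label{sec:example}

The formula printed in \cite{CGB} defines $\nu$ by $\Pr(\nu=s)=\pi(s)c(s)/\bar c$, which is the state just \emph{before} a potential completion. This agrees with \eqref{eq:nu} when $H=I$, as holds for the preemptive and setup-time policies of that paper. For general $H$ one needs the state just after, which is also the convention of \cite{GHH}.

To see this, take one job type with $\mu=1$ and two modulating states. State $1$ has one slot, and a potential completion moves it to state $0$. State $0$ has no slots, and a timer of rate $1$ moves it to state $1$. This policy is non-preemptive. It has $\bar c=1/2$, $\Delta(1)=1/4$, and $\Delta(0)=-1/4$. Here $\nu=0$ and $B=1/4$, so for $\rho_1<1$, formula \eqref{eq:exact} gives
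\[
\E[Q]=\frac{3\rho_1}{4(1-\rho_1)} .
\]
Using the state before the completion would give the lower bound $5\rho_1/(4(1-\rho_1))$, which is false.

\section{Conclusion}

Both central results on MSR policies follow from the drift identity $LX=w-\eps$. Foster's criterion turns it into stability, and a linear program then supplies a stabilizing policy. Cutting $X$ off at each level and summing turns the same identity into the mean queue length. Formula \eqref{eq:exact} also identifies the additive error as the average of $Q-h$ over unused service. Any sharper information about when service goes unused therefore gives a sharper bound.

\appendix
\section{When Arrivals Change the Schedule}
\label{app:arrivals}

Suppose that a type-$i$ arrival may also move $m$, according to a stochastic matrix $A_i$, and count these moves in the irreducible generator $G$. We show that Theorem~\ref{thm:main} still holds, with its numerator replaced by
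\[
\rho_i\bigl(1-\E[(A_i\Delta_i)(m)]\bigr)+\E[\Delta_i(\nu_i)].
\]
For $A_i=I$, this is the original numerator.

\runin{The formula.}
The arrival term of \eqref{eq:gen} becomes $\lambda\sum_{s'}A(s,s')[f(q+1,s')-f(q,s')]$. Identity \eqref{eq:drift} is unchanged. In Lemma~\ref{lem:level}, the factor $1-\Delta$ becomes $1-A\Delta$, because an arrival now lands in a state drawn from $A$. Provided that $\eps>0$, summing over levels gives the stated numerator and the same $B$. It remains to check the stability condition, since the chain may now be reducible.

\runin{Necessity.}
A stable system has a positive recurrent class, and hence a stationary distribution. Lemma~\ref{lem:level} gives $\eps=\E[w]\ge0$. If $\eps=0$, then $w=0$ and $LX=0$ on the support of this distribution. The function $X$ attains its minimum on the support, and $LX=0$ forces every successor of a minimizer to be a minimizer. This is impossible, because repeated arrivals make $X$ arbitrarily large.

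\runin{Sufficiency.}
Let $\lambda_i<\bar c_i$ for all $i$, and fix a modulating state $s_0$. By the ergodic theorem, some finite sequence of possible events leads from $s_0$ back to $s_0$ and contains more potential completions than arrivals of every type. From any state $(\mathbf q,s_0)$, there is positive probability that this sequence occurs and that each potential completion is used whenever its queue is nonempty. Composing the maps $q\mapsto q+1$ and $q\mapsto\max(q-1,0)$ shows that the sequence then sends $q_i$ to $\max(q_i-k_i,b_i)$, for constants $k_i\ge1$ and $b_i\ge0$. Repeating it shows that $(\mathbf b,s_0)$ is reachable from every state.

Thus the joint chain and each $(Q_i,m)$ have exactly one closed class, and all their other states are transient. By \eqref{eq:drift}, $(Q_i,m)$ returns to the finite set $\{q<\beta_i\}$ infinitely often, so it enters its closed class almost surely. That class is positive recurrent by Foster's criterion. Each $Q_i(t)$ therefore converges in distribution, and the laws of $(\mathbf Q(t),m(t))$ are tight. By the limit theorem, the closed class of the joint chain is positive recurrent and is entered almost surely. Hence the system is stable.

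\end{document}
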